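\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\Large THE MEMORY A BINARY CONTROL CHART NEEDS\\ TO DETECT SMALL JUMPS
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A control chart which uses only the signs of the observations can be run with little storage. We determine how little, for small jumps and within the class of all time-invariant, possibly randomized charts with $S$ internal states. Let the mean of the signs change from $0$ to $\delta$, and let $\gamma$ be the in-control average run length. For known $\delta\to0$, with $\delta S$ and $\delta^2\gamma$ tending to positive finite limits, we give an explicit formula for the smallest worst-case delay. It connects the Hellman--Cover bound with the optimal CUSUM delay and is attained by an up-and-down counter. If instead $L=\log(\gamma\delta^2)\to\infty$, the trade-off has two thresholds, $S=L/(2\delta)$ and $S=L/\delta$. In that regime we also treat a jump of unknown size, ranging over small values of the same order. First-order optimality at finitely many sizes costs the sum of the numbers of states needed for each of them. Efficiency $1-\ve$ on an interval $[\delta_1,\delta_2]$ costs $L(1/\delta_1-1/\delta_2)/\sqrt{12\ve}$ states, up to a factor which tends to one as $\ve\to0$.
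\end{abstract}

\section{Introduction}

Control charts are usually compared by their detection delay at a given in-control average run length (ARL). For known distributions, the CUSUM chart of \citet{Page} has the smallest worst-case delay. This was shown asymptotically by \citet{Lorden}, exactly by \citet{Mou}, and for Brownian motion by \citet{Shi96} and \citet{Beibel}. A version for binary data is studied in \citet{RSt}. If the size of the jump is unknown, one commonly runs several charts tuned to different sizes; see \citet{Nik} for nearly optimal designs of this kind. None of these optimality results restricts what a chart may store.

Motivated by real-time image inspection, \citet{RS} asked for a chart which is very cheap to evaluate and detects a small jump of unknown size under an unknown error distribution. They keep the signs of the last $M$ observations in a buffer and count the positive ones. They also express the view that no single chart can be good for all jump sizes. Two questions arise from their proposal. What is the best delay that \emph{any} chart with a given amount of memory can achieve from the signs? And how much more memory is needed to do well for many jump sizes at once?

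The purpose of this paper is to answer both questions for small jumps. We measure memory by the number $S$ of states of a time-invariant automaton which may randomize, as in \citet{HC}. These authors found the best test of two simple hypotheses with $S$ states when time is unlimited; see \citet{MP} for a recent adversarial version. Limiting both time and memory is harder. It has been studied by \citet{CFH} and, for a geometric horizon, by \citet{Wilson}. The survey of \citet[Section~2.3]{BOS} reports that its authors know of no nontrivial problem whose curve of sample size against memory has been determined completely.

Our first result determines the corresponding curve for change detection, with the worst-case delay in place of the sample size. It holds under local alternatives like those of \citet{RS}, where the in-control ARL is of the order of the inverse squared jump. Its two ends are the Hellman--Cover bound and the Shiryaev--Beibel optimum. Our second result gives an elementary form of the curve for longer in-control ARLs.

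Our third result concerns, for such longer ARLs, a small jump whose size is known only up to a bounded factor. It shows that the states which serve one jump size optimally cannot also serve another. As a consequence, no constant multiple of the memory of one CUSUM chart yields first-order optimality on an interval of jump sizes. A loss $\ve$ of efficiency can be achieved, however, with a multiple of order $\ve^{-1/2}$, and we find the sharp constant. All lower bounds apply to deterministic charts as well, but the charts by which we attain them are randomized.

Section~\ref{Model} describes the model and a family of counter charts with explicit ARLs. The main results are stated and discussed in Section~\ref{Results}, and Section~\ref{Design} draws conclusions for the design of charts. All proofs are given in the appendix.

\section{Statistical model and a counter chart}
\label{Model}

\subsection{Change-point model}

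We observe $Y_n=m\,\mathbf{1}(n\ge q)+e_n$, $n=1,2,\dots$, with an unknown change-point $q$. For the moment the errors $e_n$ are i.i.d.\ with a continuous distribution function $F$ such that $F(0)=1/2$. Put $X_n=1$ if $Y_n\ge0$ and $X_n=-1$ otherwise. The mean of $X_n$ is $0$ before the change and
\[
 \delta=1-2F(-m)
\]
afterwards. We assume $|\delta|<1$ and call $\delta$ the \emph{jump size}. The symbols $\PP_\delta$ and $\E_\delta$ refer to i.i.d.\ signs with mean $\delta$.

\subsection{Binary charts with finite memory}

A \emph{chart with $S$ states} consists of states $1,\dots,S$, an initial distribution on them, an additional alarm state $\dagger$, and two transition kernels $Q_+$ and $Q_-$. When the chart is in state $i$ and reads the sign $\pm1$, it moves to $j\in\{1,\dots,S,\dagger\}$ with probability $Q_\pm(i,j)$. The run length $T$ is the number of signs read until $\dagger$ is reached. The buffer chart of \citet{RS}, started inside its control limits, is an example with at most $2^M$ states.

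States which are never visited are discarded. We assume that $\dagger$ can be reached from each state, since otherwise the delay is infinite. Then all mean run lengths are finite. Indicating the starting state by a superscript, the worst-case delay of \citet{Lorden} is
\[
 D_\delta=\max_{1\le i\le S}\E^i_\delta T .
\]
Our object of study is
\[
 D^*(S,\gamma,\delta)=\inf\{D_\delta:\ \text{the chart has at most $S$ states and }\E_0T\ge\gamma\}.
\]

Some of our bounds also hold for a less pessimistic criterion. Let $\pi_i$ be the expected number of visits to $i$ at the times $0,\dots,T-1$ under $\PP_0$, divided by $\E_0T$. Then
\[
 \bar D_\delta=\sum_i\pi_i\,\E^i_\delta T\le D_\delta
\]
is the stationary delay of \citet{Shi63}, that is, the mean delay after a long pre-run with a restart after each false alarm.

\subsection{Counter charts}

Let $\delta>0$ and choose \emph{levels} $1+\delta=\mu_1<\mu_2<\dots<\mu_k$ such that
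\[
 \Delta_j=(1+\delta)\mu_{j-1}-(1-\delta)\mu_j>0,\qquad j=2,\dots,k .
\]
Put $U_1=1/(1+\delta)$, $V_1=0$ and
\begin{equation}\label{UV}
 U_j=\frac{\mu_{j-1}-1+\delta}{\Delta_j},\qquad V_j=\frac{\mu_j-1-\delta}{\Delta_j},\qquad j=2,\dots,k .
\end{equation}
Let $w_j=2\max(U_j,V_{j+1})$ for $j<k$, and choose any $w_k\ge2U_k$.

The \emph{counter chart} has the states $1,\dots,k$ and starts at $1$. In state $j$, a positive sign moves it to $j+1$ with probability $2U_j/w_j$. If $j\ge2$, a negative sign moves it to $j-1$ with probability $2V_j/w_{j-1}$. In all other cases it stays at $j$. It signals on reaching $k+1$. Randomized counters go back to \citet{HC}. The parametrization above makes both ARLs explicit.

\begin{proposition}\label{Counter}
\begin{itemize}
\item[(i)] The counter chart has $\E_0T=\sum_j\mu_jw_j$ and $D_\delta=\sum_jw_j$.
\item[(ii)] Let the signs be possibly dependent. Suppose that signs and states are adapted to a filtration $\{\calF_n\}$, and that the randomization at time $n$ is independent of $\calF_{n-1}$ and $X_n$ jointly. If $\E(X_n|\calF_{n-1})\le0$ for all $n$, then $\E T\ge\sum_j\mu_jw_j$. If $\E(X_n|\calF_{n-1})\ge\delta$ for all $n\ge q$, then $\E((T-q+1)_+|\calF_{q-1})\le\sum_jw_j$.
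\item[(iii)] Put $w_k=2U_k$. For each $\gamma>0$ there is a counter chart with at most $k$ states, $\E_0T\ge\gamma$ and
\begin{equation}\label{CounterBound}
 D_\delta\le\frac{\gamma}{\mu_k}+\sum_{j<k}w_j\Bigl(1-\frac{\mu_j}{\mu_k}\Bigr)+\max_jw_j .
\end{equation}
\end{itemize}
\end{proposition}

Part (ii) includes the martingale difference model of \citet{RS} for signs which are fair in control.

\section{Asymptotic results}
\label{Results}

\subsection{A jump of known size}

We first let the in-control ARL be of order $\delta^{-2}$. This corresponds to a monitoring period of length $N$ and a jump of order $N^{-1/2}$. For $s,g>0$ and $h,c\ge0$ put
\[
 J_h(u)=(1-e^{-u})(1-e^{u-h}),\qquad 0\le u\le h,
\]
and
\begin{equation}\label{Phi}
 \Phi(h,c)=ge^{-h}-cs+\frac12\int_0^h\Bigl(\sqrt{J_h(u)}+\sqrt{J_h(u)+c}\,\Bigr)^2du .
\end{equation}
Let $h_g>0$ be the solution of $2(e^h-1-h)=g$.

\begin{theorem}\label{Main1}
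Let $\delta\downarrow0$, $\delta S\to s\in(0,\infty)$ and $\delta^2\gamma\to g\in(0,\infty)$. Then
\begin{equation}\label{Curve}
 \delta^2D^*(S,\gamma,\delta)\to d(s,g)=\min_{0\le h\le2s}\ \sup_{c\ge0}\ \Phi(h,c),
\end{equation}
and this limit is attained by a sequence of counter charts. Moreover,
\begin{equation}\label{Cusum}
 d(s,g)\ge2(h_g-1+e^{-h_g}),
\end{equation}
with equality if and only if $s\ge h_g$.
\end{theorem}

The right-hand side of \eqref{Cusum} is the optimal delay for detecting a unit drift in a Brownian motion at in-control ARL $g$, without any restriction on memory \citep{Shi96,Beibel}. Thus $(1+o(1))h_g/\delta$ states suffice for the unrestricted optimum, and no fixed fraction of them can be spared. At the other end, $c=0$ in \eqref{Curve} gives $d(s,g)\ge ge^{-2s}$. This is the Hellman--Cover bound in the present setting: each state can raise the ratio of the two ARLs by at most the factor $(1+\delta)/(1-\delta)$.

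For longer in-control ARLs the curve becomes elementary.

\begin{theorem}\label{Main2}
Let $\delta\downarrow0$, $L=\log(\gamma\delta^2)\to\infty$ and $\delta S/L\to\sigma\in(0,\infty]$. Write $D^*=D^*(S,\gamma,\delta)$.
\begin{itemize}
\item[(i)] If $\sigma\ge1$, then $D^*\sim2L/\delta^2$.
\item[(ii)] If $1/2<\sigma<1$, then $\displaystyle D^*\sim\frac{2L}{\delta^2}\cdot\frac{\sigma^2}{2\sigma-1}$.
\item[(iii)] If $\sigma<1/2$, then $\log(\delta^2D^*)\sim(1-2\sigma)L$.
\end{itemize}
In each case the stated behavior is attained by counter charts.
\end{theorem}

No relation between the rates of $\delta$ and $L$ is required. Between $L/(2\delta)$ and $L/\delta$ states, a shortage of memory costs a constant factor in delay. Below $L/(2\delta)$ states, the normalized delay grows like a power of the normalized in-control ARL instead of its logarithm.

One may ask whether something is lost by thresholding the observations. For one error distribution, at least, nothing is lost. Hence no chart can improve on the above limits for all $F$ simultaneously.

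\begin{corollary}\label{Laplace}
Let the errors have the Laplace density $e^{-|x|}/2$, let $m\downarrow0$, and put $\delta=1-e^{-m}$. Theorems~\ref{Main1} and~\ref{Main2} remain true if $D^*$ is the infimum over all charts with at most $S$ states whose transition probabilities are measurable functions of $Y_n$ itself.
\end{corollary}

\subsection{A jump of unknown size}

Now let $\delta=\theta\eta$, where $\eta$ is a known scale and $\theta$ is only known to lie in a compact set $\Theta\subset\R\setminus\{0\}$. Both signs of $\theta$ are allowed. Fix any sequence of pairs $(\eta,\gamma)$ with
\[
 \eta\downarrow0,\qquad L=\log(\gamma\eta^2)\to\infty .
\]
By Theorem~\ref{Main2}, the best delay for known $\theta$ and ample memory is $2L/(\theta\eta)^2$ to first order. For $0\le\ve<1$, we call a sequence of charts with $\E_0T\ge\gamma$ \emph{$(1-\ve)$-efficient on $\Theta$} if
\begin{equation}\label{Eff}
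 \limsup\ \sup_{\theta\in\Theta}\frac{(\theta\eta)^2D_{\theta\eta}}{2L}\le\frac1{1-\ve}.
\end{equation}
Let $\sigma(\Theta,\ve)$ be the infimum of $\limsup\eta S/L$ over all such sequences.

\begin{theorem}\label{Main3}
For every such sequence of pairs $(\eta,\gamma)$ the following holds.
\begin{itemize}
\item[(i)] If $\Theta$ is finite, then
\[
 \sigma(\Theta,0)=\sum_{\theta\in\Theta}\frac1{|\theta|}.
\]
If $\Theta$ is infinite, then $\sigma(\Theta,0)=\infty$.
\item[(ii)] If $\Theta$ is a finite union of compact intervals of positive length, then
\[
 \lim_{\ve\downarrow0}\sqrt{12\ve}\;\sigma(\Theta,\ve)=\int_\Theta\frac{d\theta}{\theta^2}.
\]
\end{itemize}
\end{theorem}

The reason for the lower bounds is as follows. To each state of an arbitrary chart we attach a number, defined by the in-control behavior alone, which acts as the jump size to which that state is tuned. An efficient chart must spend almost all of its delay in states tuned nearly to the true jump. A second inequality limits the evidence that any set of states can collect, however long the chart stays in it. Hence about $L/|\delta|$ states must be tuned nearly to each $\delta$ in the range.

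\begin{remark}
The lower bounds in Theorems~\ref{Main2} and~\ref{Main3} are proved for $\bar D_\delta$, and the upper bounds for $D_\delta$. Both theorems therefore hold for the stationary delay as well.
\end{remark}

\section{Practical issues of control chart design}
\label{Design}

The proofs are constructive and suggest the following rules. They rest on limit theorems, and we make no claim about their accuracy for a fixed $\delta$. The ARLs of any particular counter, however, are given exactly by Proposition~\ref{Counter}.

\begin{itemize}
\item[(i)] For a known upward jump, compute $g=\gamma\delta^2$. More than $h_g/\delta$ states bring no gain in the limit. For Gaussian errors and a jump of $0.1$ standard deviations we have $\delta\approx0.08$. With $\gamma=435$ this gives $h_g\approx1.31$ and about $17$ states, which fit into five bits. For comparison, the two-sided chart which \citet{RS} highlight for such jumps stores $150$ bits.
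\item[(ii)] If fewer states are available, find $(h,c)$ from \eqref{Curve}. Then place the levels according to $\log\mu_{j+1}=\log\mu_j+\delta(1+r(\log\mu_j))$, where $r$ is the function \eqref{fr} below, truncated slightly below one. For long in-control ARLs a constant $r$ is enough. By Theorem~\ref{Main2}, three quarters of the full number of states then retain the efficiency $8/9$.
\item[(iii)] Running several charts side by side, in the direct implementation, multiplies their numbers of states. The chart of Section~\ref{Upper3} only adds them. It alternates between a short estimate of the jump size and a sequential test tuned to that estimate. For efficiency $1-\ve$, neighboring design values should differ by a factor of about $\exp\sqrt{12\ve}$.
\end{itemize}

\appendix

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{Counter}}

From \eqref{UV} and the values of $U_1,V_1$ we obtain, for $1\le j\le k$,
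\begin{equation}\label{Balance}
 (1+\delta)U_j-(1-\delta)V_j=1,\qquad \mu_jU_j-\mu_{j-1}V_j=1,
\end{equation}
where terms containing $V_1$ are zero. Put $B(j)=\sum_{i\ge j}w_i$ and $A(j)=\sum_{i\ge j}\mu_iw_i$, so that $A(k+1)=B(k+1)=0$. If the counter is in state $j$ and the next sign has conditional mean $x$, the expected decreases of $B$ and $A$ are
\[
 (1+x)U_j-(1-x)V_j\qquad\text{and}\qquad(1+x)\mu_jU_j-(1-x)\mu_{j-1}V_j .
\]
Both increase with $x$. By \eqref{Balance}, the first equals $1$ at $x=\delta$ and the second equals $1$ at $x=0$. Optional stopping gives (i) and (ii).

For (iii), suppose first that $\sum_{j\le k}\mu_jw_j<\gamma$. Enlarge $w_k$ until equality holds. Then $D_\delta=\gamma/\mu_k+\sum_{j<k}w_j(1-\mu_j/\mu_k)$. Otherwise, let $k'$ be the first index with $\sum_{j\le k'}\mu_jw_j\ge\gamma$, and use the first $k'$ levels and weights. This is allowed because $w_{k'}\ge2U_{k'}$. Since $\sum_{j<k'}\mu_jw_j<\gamma$, the delay $\sum_{j\le k'}w_j$ satisfies \eqref{CounterBound}. \qed

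\subsection{Proof of Theorem~\ref{Main1}}

The first lemma replaces an arbitrary chart by a covering of the function $\lambda-1$ with at most $S$ triangles. The device of taking the upper envelope of affine functions attached to the states is borrowed from partially observed control \citep{SS}.

\begin{lemma}\label{Cover}
Let $\delta>0$. For each chart with $S$ states there are $k\le S$, numbers $0<\mu_1<\dots<\mu_k$ and weights $w_j>0$ such that $\sum_jw_j\le D_\delta$, $\sum_j\mu_jw_j\ge\E_0T$ and
\begin{equation}\label{Tent}
 \frac12\sum_{j=1}^kw_j\bigl(\delta\lambda-|\lambda-\mu_j|\bigr)_+\ge\lambda-1,\qquad0\le\lambda\le\mu_k .
\end{equation}
\end{lemma}

\begin{proof}
Put $W_i(\lambda)=\E_0^iT-\lambda\E_\delta^iT$ and $W_\dagger=0$. Conditioning on the first step gives, for $i\ne\dagger$,
\begin{equation}\label{FirstStep}
 W_i(\lambda)=1-\lambda+\frac12\sum_\pm\sum_jQ_\pm(i,j)\,W_j\bigl((1\pm\delta)\lambda\bigr).
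\end{equation}
Let $W$ be the maximum of these $S+1$ affine functions on $[0,\infty)$. It is convex, positive at $0$ and zero for large $\lambda$, and it has at most $S$ kinks. Hence $W(\lambda)=\sum_{j\le k}w_j(\mu_j-\lambda)_+$ with $k\le S$. Here $\sum_j\mu_jw_j=W(0)\ge\E_0T$, and $\sum_jw_j=-W'(0+)$ is one of the numbers $\E^i_\delta T$.

For $\lambda\le\mu_k$ the maximum is attained by some $i\ne\dagger$. So \eqref{FirstStep} yields
\[
 \tfrac12W((1+\delta)\lambda)+\tfrac12W((1-\delta)\lambda)-W(\lambda)\ge\lambda-1 .
\]
This is \eqref{Tent}, because $(x+t)_++(x-t)_+-2x_+=(t-|x|)_+$ for $t\ge0$.
\end{proof}

For $h>0$, $c\ge0$ and $J=J_h$ define on $(0,h)$
\begin{equation}\label{fr}
 f=\tfrac12\bigl(\sqrt J+\sqrt{J+c}\,\bigr)^2,\qquad r=\frac{\sqrt{J+c}-\sqrt J}{\sqrt{J+c}+\sqrt J}\in[0,1).
\end{equation}
Both functions extend continuously to $[0,h]$. Direct calculation shows that
\begin{equation}\label{Ident}
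 2rf=c,\qquad(1-r)^2f=2J,\qquad\frac{\partial f}{\partial c}=\frac1{1+r},\qquad f-\frac c{1+r}=\frac{2J}{1-r^2}.
\end{equation}
The function $h\mapsto\sup_c\Phi(h,c)$ is lower semicontinuous and equals $g$ at $h=0$. So the minimum in \eqref{Curve} exists, and $d(s,g)\le g$.

\medskip\noindent\emph{Lower bound.} Consider charts with at most $S$ states and $\E_0T\ge\gamma$, along a subsequence on which $\delta^2D_\delta\to d'<\infty$. Apply Lemma~\ref{Cover}, and put $u_j=\log\mu_j$ and $h_\delta=u_k$. Then
\begin{equation}\label{Split}
 D_\delta\ge\sum_jw_j\ge\gamma e^{-h_\delta}+\sum_jw_j(1-e^{u_j-h_\delta}),
\end{equation}
and all terms are nonnegative. If $\liminf h_\delta\le0$, then $d'\ge g\ge d(s,g)$.

Suppose therefore that $\liminf h_\delta>0$. Dividing \eqref{Tent} by $\lambda-1$, with $\lambda=e^u$, gives
\begin{equation}\label{Psi}
 \sum_j\psi_j(u)\ge1\quad\text{on }(0,h_\delta],\qquad\psi_j(u)=\frac{w_j\,(\delta-|1-e^{u_j-u}|)_+}{2(1-e^{-u})}.
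\end{equation}
Each $\psi_j$ vanishes outside an interval of length $\log\frac{1+\delta}{1-\delta}$, so $\limsup h_\delta\le2s$. Passing to a further subsequence, we may assume $h_\delta\to h\in(0,2s]$.

Fix $c\ge0$ and $0<\beta<h/2$. For small $\delta$, \eqref{Psi} implies $\sum_j\min(1,\psi_j)\ge1$ on $[\beta,h-\beta]$. Only indices with $u_j\in[\beta/2,h-\beta/2]$ contribute there, and the following estimates are uniform in these indices. Substitute $x=(1-e^{u_j-u})/\delta$. On the support of $\psi_j$ we have $du=(1+o(1))\,\delta\,dx$ and
\[
 \psi_j=(1+o(1))\,z_j(1-|x|),\qquad z_j=\frac{\delta w_j}{2(1-e^{-u_j})}.
\]
Bound $\min(1,\psi_j)$ by $1$ where $|x|\le r(u_j)$, and by $\psi_j$ elsewhere. By the first two identities in \eqref{Ident},
\begin{align*}
 \int_\beta^{h-\beta}f\min(1,\psi_j)\,du
 &\le(1+o(1))\,\delta f(u_j)\bigl[2r(u_j)+z_j(1-r(u_j))^2\bigr]\\
 &=(1+o(1))\bigl[c\delta+2\delta z_jJ_h(u_j)\bigr]\\
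 &=(1+o(1))\bigl[c\delta+\delta^2w_j(1-e^{u_j-h_\delta})\bigr].
\end{align*}
Summing over these at most $S$ indices and using \eqref{Split}, we obtain in the limit
\[
 \int_\beta^{h-\beta}f\,du\le cs+d'-ge^{-h}.
\]
Letting $\beta\downarrow0$ gives $d'\ge\Phi(h,c)$. Since $c$ was arbitrary, $d'\ge d(s,g)$.

\medskip\noindent\emph{Upper bound.} Let $h$ attain the minimum in \eqref{Curve}. If $h=0$, use \eqref{CounterBound} with $k=1$. Now let $h>0$. We have
\[
 c/2+\sqrt{cJ}\le f\le c/2+\sqrt{cJ}+2J .
\]
The left inequality shows that $\sup_c\Phi(2s,c)=\infty$, so $h<2s$. The right one then shows that $\Phi(h,c)\to-\infty$ as $c\to\infty$. Let $c$ be a maximizer. By the third identity in \eqref{Ident}, $\int_0^hdu/(1+r)\le s$, with equality if $c>0$. The fourth identity now gives
\begin{equation}\label{Primal}
 d(s,g)=ge^{-h}+\int_0^h\frac{2J_h}{1-r^2}\,du .
\end{equation}

Fix $h'\in(0,h)$. Choose $\beta>0$ so small that $\tilde r=\min(r,1-\beta)$ satisfies $\int_0^{h'}du/(1+\tilde r)<s$. Define
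\[
 u_1=\log(1+\delta),\qquad u_{j+1}=u_j+\delta(1+\tilde r(u_j)),
\]
and let $k$ be the first index with $u_{k+1}>h'$. The levels $\mu_j=e^{u_j}$, $j\le k$, are admissible because $2\delta<\log\frac{1+\delta}{1-\delta}$. By convergence of Riemann sums, $\delta k\to\int_0^{h'}du/(1+\tilde r)$, so $k\le S$ eventually. Further,
\begin{equation}\label{DeltaExp}
 \Delta_j=\mu_{j-1}\bigl[\delta(1-\tilde r(u_{j-1}))+O(\delta^2)\bigr].
\end{equation}
With $w_k=2U_k$, it follows from \eqref{UV} that $\delta w_j=2(1-e^{-u_j})/(1-\tilde r(u_j))+o(1)$ uniformly in $j$. Thus \eqref{CounterBound} provides counter charts with
\[
 \limsup\delta^2D_\delta\le ge^{-h'}+\int_0^{h'}\frac{2J_{h'}}{1-\tilde r^2}\,du\le ge^{-h'}+\int_0^h\frac{2J_h}{1-r^2}\,du .
\]
As $h'\uparrow h$, the right-hand side tends to \eqref{Primal}. A diagonal sequence attains the limit.

\medskip\noindent\emph{Proof of \eqref{Cusum}.} We have $\partial_h\Phi(h,0)=e^{-h}[2(e^h-1-h)-g]$. Hence $\Phi(\cdot,0)$ has its unique minimum on $[0,\infty)$ at $h_g$, with value $2(h_g-1+e^{-h_g})$. This gives \eqref{Cusum}. Equality holds if and only if $h_g\le2s$ and $c=0$ maximizes $\Phi(h_g,\cdot)$. That function is concave, with right derivative $h_g-s$ at $0$. So equality holds if and only if $s\ge h_g$. \qed

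\subsection{Two inequalities for arbitrary charts}

Let $I(x,y)$ be the Kullback--Leibler divergence of a sign with mean $x$ from a sign with mean $y$. Then $I(x,y)\ge(x-y)^2/2$ by Pinsker's inequality, and $I(x,y)=(1+o(1))(x-y)^2/2$ as $x,y\to0$. Let $G_i$ be the expected number of visits to $i$ before the alarm under $\PP_\delta^\pi$, so that $\sum_iG_i=\bar D_\delta$.

\begin{lemma}\label{Two}
Consider a chart with $\E_0T\ge\gamma$, and let $0<\rho<1$.
\begin{itemize}
\item[(a)] For all $\delta$ and all $\tau_1,\dots,\tau_S\in(-1,1)$,
\[
 \log((1-\rho)\gamma)\le\bar D_\delta\log\frac1\rho+\sum_i\Bigl[G_iI(\delta,\tau_i)+\log\frac{1+|\tau_i|}{1-|\tau_i|}\Bigr].
\]
\item[(b)] There are $a_1,\dots,a_S\in(-1,1)$, depending only on the chart and on $\rho$, such that for all $\delta$
\[
 \log((1-\rho)\gamma)\le\bar D_\delta\Bigl[\log\frac1\rho+I(\delta,0)\Bigr]-\sum_iG_iI(\delta,a_i).
\]
\end{itemize}
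\end{lemma}

For $\tau_i=0$, part (a) is the usual information bound on the delay; compare \citet[Proposition~4.7]{Ramdas}. For $\tau_i=\delta$ it is a bound of Hellman--Cover type. The perturbation step in its proof is of the kind used by \citet{OC} for stationary distributions.

\begin{proof}
By the Markov property, $\PP_0^\pi(T=n)=\sum_{t\ge0}\PP_0(T=t+n)/\E_0T\le1/\gamma$. Hence
\begin{equation}\label{Disc}
 \E_0^\pi\rho^T\le\frac1{(1-\rho)\gamma}.
\end{equation}

(a) Let $H(\tau)$ be the expectation of $\rho^T$ when the chart starts from $\pi$ and a sign read in state $i$ has mean $\tau_i$. A change of measure to $\PP^\pi_\delta$ and Jensen's inequality give
\begin{equation}\label{Jensen}
 \log H(\tau)\ge-\bar D_\delta\log\frac1\rho-\sum_iG_iI(\delta,\tau_i).
\end{equation}
Now kill the chart with probability $1-\rho$ before each step. Then $H(\tau)$ is the probability of reaching $\dagger$. For a fixed state $i$,
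\[
 H(\tau)=p+p'\frac{x}{x+y}.
\]
Here $p$ is the probability of reaching $\dagger$ without visiting $i$, and $p'$ is the probability of visiting $i$. Neither depends on $\tau_i$. The numbers $x$ and $y$ are the probabilities, starting from $i$, of reaching $\dagger$ and of being killed, respectively, before returning to $i$.

Both $x$ and $x+y$ have the form $(1+\tau_i)c_++(1-\tau_i)c_-$ with $c_\pm\ge0$ not depending on $\tau_i$. So each differs from its value at $\tau_i=0$ by a factor in $[1-|\tau_i|,1+|\tau_i|]$. Setting the $\tau_i$ to zero one after the other, we get
\[
 H(\tau)\le H(0)\prod_i\frac{1+|\tau_i|}{1-|\tau_i|}.
\]
Together with \eqref{Disc} and \eqref{Jensen} this proves (a).

(b) Put $\varphi(i)=\E_0^i\rho^T>0$ and $\varphi(\dagger)=1$. The two positive numbers $\rho\sum_jQ_\pm(i,j)\varphi(j)$ have average $\varphi(i)$. They can therefore be written as $(1\pm a_i)\varphi(i)$ with $|a_i|<1$. By Jensen's inequality, the expected increment of $\log\varphi$ in a step from $i$ under $\PP_\delta$ is at most
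\[
 \log\frac1\rho+\E_\delta\log(1+a_iX_1)=\log\frac1\rho+I(\delta,0)-I(\delta,a_i).
\]
The expected sum of the increments up to time $T$ is $-\sum_i\pi_i\log\varphi(i)$. By Jensen's inequality and \eqref{Disc}, this is at least $\log((1-\rho)\gamma)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{Main2} and Corollary~\ref{Laplace}}

\emph{Lower bounds.} Let $\sigma>1/2$, and suppose that $\delta^2\bar D_\delta/(2L)\to y<\infty$ along a subsequence. Use Lemma~\ref{Two}(a) with $\rho=1-\delta^2/L$. Then $\log((1-\rho)\gamma)=L-\log L$ and $\bar D_\delta\log(1/\rho)=O(1)$. The choice $\tau_i=0$ gives $y\ge1$. If $\sigma<1$, the choice $\tau_i=r\delta$ with $r=1/\sigma-1$ gives
\[
 1\le y(1-r)^2+2r\sigma,\qquad\text{that is,}\qquad y\ge\frac{\sigma^2}{2\sigma-1}.
\]
If $\sigma<1/2$, take $\tau_i=\delta$ and $\rho=\bar D_\delta/(1+\bar D_\delta)$. Then $\log(\gamma/(1+\bar D_\delta))\le1+(2\sigma+o(1))L$, so that $\log(\delta^2\bar D_\delta)\ge(1-2\sigma-o(1))L$.

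\medskip\noindent\emph{Upper bounds.} Fix $r\in[0,1)$ and use the levels
\[
 \mu_j=(1+\delta)e^{(j-1)(1+r)\delta},\qquad j\le k=\min\Bigl(S,\Bigl\lceil\frac L{(1+r)\delta}\Bigr\rceil+1\Bigr).
\]
As in \eqref{DeltaExp}, $w_j\le(2+o(1))/((1-r)\delta)$ uniformly in $j$. So \eqref{CounterBound} gives
\[
 \delta^2D_\delta\le\frac{e^L}{\mu_k}+\frac{(2+o(1))\,\delta k}{1-r}.
\]
If $(1+r)\sigma>1$, then $\mu_k\ge e^L$ eventually, and $\delta^2D_\delta\le(2+o(1))L/(1-r^2)$. Letting $r\downarrow(1/\sigma-1)_+$ proves (i) and (ii). If $\sigma<1/2$, then $k=S$ eventually, and $\log(\delta^2D_\delta)\le(1-(1+r)\sigma+o(1))L$. Letting $r\uparrow1$ proves (iii). \qed

\medskip\noindent\emph{Proof of Corollary~\ref{Laplace}.} Let $p$ be the Laplace density and $R(y)=p(y-m)/p(y)$. Then $|R-1|\le\delta'=e^m-1$. Given a sign $X$, draw $Y$ from the density $(1+X(R-1)/\delta')\,p$. If $X$ has mean $0$, then $Y$ has density $p$. If $X$ has mean $\delta'$, then $Y$ has density $p(\cdot-m)$. Each chart based on the $Y_n$ can thus be simulated by a binary chart with the same states. Its optimal delay therefore lies between $D^*(S,\gamma,\delta')$ and $D^*(S,\gamma,\delta)$. Since $\delta'/\delta\to1$, these have the same asymptotics. \qed

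\subsection{Proof of Theorem~\ref{Main3}: lower bounds}

Consider a $(1-\ve)$-efficient sequence of charts, along a subsequence on which $\eta S/L\to\sigma<\infty$. We apply Lemma~\ref{Two} with $\rho=1-\eta^2/L$ and $\delta=\theta\eta$. Again $\log((1-\rho)\gamma)=L-\log L$ and $\bar D_\delta\log(1/\rho)=O(1)$. For a state $i$ and a set $B$ of states put
\[
 t_i=\frac{a_i}{\eta},\qquad y_i=\frac{(\theta\eta)^2G_i}{2L},\qquad y(B)=\sum_{i\in B}y_i,\qquad\nu(B)=\frac{\eta|B|}L .
\]
The $t_i$ and $\nu$ do not depend on $\theta$. All terms $o(1)$ below are uniform in $\theta\in\Theta$ and in $B$.

Let $\ve'=\ve/(1-\ve)$. By \eqref{Eff}, the total mass $\bar y=\sum_iy_i$ is at most $1+\ve'+o(1)$. Lemma~\ref{Two}(b) and Pinsker's inequality give $1\le\bar y-\sum_iy_i(1-t_i/\theta)^2+o(1)$. Hence
\begin{equation}\label{Tuned}
 \bar y\ge1-o(1),\qquad\sum_iy_i(1-t_i/\theta)^2\le\ve'+o(1).
\end{equation}
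Next fix $r\in(0,1)$, and use Lemma~\ref{Two}(a) with $\tau_i=r\theta\eta$ on $B$ and $\tau_i=0$ elsewhere. This gives
\[
 1\le\bar y-(2r-r^2)\,y(B)+2r|\theta|\,\nu(B)+o(1).
\]
Since $r^2y(B)\le r^2\bar y$, it follows that
\begin{equation}\label{Capacity}
 y(B)\le|\theta|\,\nu(B)+\chi+o(1),\qquad\chi=\frac{\ve/r+r}{2(1-\ve)}.
\end{equation}
We use this for the sets $B_x(\theta)=\{i:|1-t_i/\theta|\le x\}$.

Let $\ve=0$. For each fixed $x>0$, \eqref{Tuned} shows that $y(B_x(\theta))\ge1-o(1)$. By \eqref{Capacity}, $\nu(B_x(\theta))\ge(1-r/2)/|\theta|-o(1)$. For finite $\Theta$ and small $x$ the sets $B_x(\theta)$, $\theta\in\Theta$, are disjoint. Summing and letting $r\downarrow0$ gives $\sigma\ge\sum_\theta1/|\theta|$. If $\Theta$ is infinite, this bound applies to all of its finite subsets. As $\Theta$ is bounded, that contradicts $\sigma<\infty$.

Now let $0<\ve<1/3$, $r=\sqrt\ve$ and $\xi=\sqrt{3\ve}$. By \eqref{Tuned} and \eqref{Capacity},
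\begin{align*}
 \ve'+o(1)&\ge\int_0^\xi2x\,\bigl[\bar y-y(B_x(\theta))\bigr]\,dx\\
 &\ge(1-\chi)\xi^2-|\theta|\,\frac\eta L\sum_i\bigl(\xi^2-(1-t_i/\theta)^2\bigr)_+-o(1).
\end{align*}
Multiply by $\theta^{-2}$ and integrate over $\Theta$. For $t\ne0$, the substitution $x=1-t/\theta$ gives
\[
 \int_\R\bigl(\xi^2-(1-t/\theta)^2\bigr)_+\frac{d\theta}{|\theta|}=\int_{-\xi}^\xi\frac{\xi^2-x^2}{1-x}\,dx\le\frac{4\xi^3}{3(1-\xi)},
\]
and for $t=0$ the integrand on the left vanishes. Therefore
\[
 \sigma\,\frac{4\xi^3}{3(1-\xi)}\ge\bigl[(1-\chi)\xi^2-\ve'\bigr]\int_\Theta\frac{d\theta}{\theta^2}.
\]
The bracket equals $2\ve(1+O(\sqrt\ve))$, and $4\xi^3/3=2\ve\sqrt{12\ve}$. This proves the lower bound in (ii). \qed

\subsection{Proof of Theorem~\ref{Main3}: upper bounds}
\label{Upper3}

The chart is a chain of small sequential tests of which only one is active at a time. A similar arrangement is used for estimation by \citet{BOS2}.

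\medskip\noindent\emph{Building blocks.} For real $\kappa$, a \emph{$\kappa$-walk} is the following walk on $\Z$, started at $0$. A positive sign moves it up by one with probability $\min(1,e^{-2\kappa\eta})$. A negative sign moves it down by one with probability $\min(1,e^{2\kappa\eta})$. Otherwise it stays. Under $\PP_{\theta\eta}$, uniformly for bounded $\theta$ and $\kappa$, its probabilities $p_\pm$ of moving up and down satisfy $p_++p_-\to1$ and
\begin{equation}\label{Walk}
 p_+-p_-=(\theta-\kappa)\eta+O(\eta^2),\qquad\log\frac{p_+}{p_-}=2(\theta-\kappa)\eta+O(\eta^3).
\end{equation}
The last error term vanishes for $\theta=0$.

We use two standard facts. First, the probability that the walk ever gets $n$ units from its start against its drift is $\exp(-n|\log(p_+/p_-)|)$. Second, its mean exit time from an interval of $n$ integers is $O(n^2)$, uniformly in the drift and the starting point. Indeed, if $p_+\ge p_-$, the squared distance from the lower boundary grows in the mean by at least $p_++p_-$ per step, and the other case is symmetric.

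\medskip\noindent\emph{The chart.} Put $K=\lceil L^{2/3}\rceil$, $\ell=L/K$ and $b=L^{1/8}$. Then $b^2=o(\ell)$ and $\ell^2=o(L)$. There are $K$ stages, and stage $j$ has a finite set $\calT_j$ of design values. We require that these sets have bounded size, lie in a fixed compact subset of $\R\setminus\{0\}$, and satisfy
\[
 x_j(\theta)=\dist(\theta,\calT_j)/|\theta|\le1/2,\qquad\theta\in\Theta .
\]
The chart starts with stage $1$. Stage $j$ consists of three steps.
\begin{enumerate}
\item Run a $0$-walk until its absolute value is at least $b/\eta$, and ignore the outcome.
\item Take the midpoints $\kappa$ of consecutive elements of $\calT_j$ in increasing order. For each of them run a $\kappa$-walk until its absolute value is at least $b/\eta$. At the first downward exit, stop and select the element $t\in\calT_j$ just below $\kappa$. If there is no downward exit, select $t=\max\calT_j$.
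\item Run a $(t/2)$-walk $Z$ until $t\eta Z\ge\ell$ or $t\eta Z\le-b$. In the first case the stage is passed: go to stage $j+1$, or signal if $j=K$. In the second case return to stage $1$.
\end{enumerate}
A state specifies the active walk and its position. Steps 1 and 2 need $O(b/\eta)$ states per stage, and step 3 needs at most $(\ell+b)/(|t|\eta)+1$ states for each $t$. Thus
\begin{equation}\label{States}
 \frac{\eta S}L\le\frac1K\sum_{j=1}^K\sum_{t\in\calT_j}\frac1{|t|}+o(1).
\end{equation}

\medskip\noindent\emph{In-control ARL.} Under $\PP_0$ the process $e^{t\eta Z}$ in step 3 is a martingale, so each stage is passed with conditional probability at most $e^{-\ell}$. The run splits into i.i.d.\ attempts, each beginning at stage $1$ and ending with a return or an alarm. An attempt ends with an alarm with probability at most $e^{-K\ell}=e^{-L}$. Because of step 1, its mean length is at least $b^2/\eta^2\ge\eta^{-2}$. By Wald's identity, $\E_0T\ge e^L\eta^{-2}=\gamma$.

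\medskip\noindent\emph{Delay.} The following estimates hold under $\PP_{\theta\eta}$, uniformly in $\theta\in\Theta$ and in $j$. Put $\zeta=b^{-1/2}+\eta$. By \eqref{Walk}, outside an event of probability $O(e^{-\sqrt b})$, each walk in step 2 with $|\theta-\kappa|\ge\zeta$ exits in the direction of $\theta-\kappa$. The selected value then satisfies $|t-\theta|\le\dist(\theta,\calT_j)+2\zeta$. In particular $1/2-o(1)\le t/\theta\le3/2+o(1)$.

For such a value $t$, step 3 fails with probability at most $e^{-b/4}$ eventually, and the drift of $t\eta Z$ is
\[
 \eta^2t(\theta-t/2)+O(\eta^3)\ge\tfrac12(\theta\eta)^2\bigl(1-x_j(\theta)^2-o(1)\bigr).
\]
By Wald's identity, the mean length of step 3 is at most $\ell+|t|\eta$ divided by this drift. Steps 1 and 2 take mean time $O(b^2/\eta^2)$, and the exceptional event contributes $O(e^{-\sqrt b}\ell^2/\eta^2)$. Both terms are $o(\ell/\eta^2)$. Hence stage $j$ fails with probability $o(1/K)$, and its mean length is at most
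\[
 m_j=\frac{(2+o(1))\,\ell}{(\theta\eta)^2(1-x_j(\theta)^2)}.
\]
The largest mean run length $E$ from the beginning of a stage therefore satisfies $E\le\sum_jm_j+o(1)E$. From an arbitrary state, the current stage ends within mean time $O(\ell^2/\eta^2)=o(L/\eta^2)$. We conclude that
\begin{equation}\label{Delay}
 \frac{(\theta\eta)^2D_{\theta\eta}}{2L}\le\frac1K\sum_{j=1}^K\frac1{1-x_j(\theta)^2}+o(1).
\end{equation}

\medskip\noindent\emph{Choice of the design values.} For finite $\Theta$ take $\calT_j=\Theta$. Then $x_j=0$, and \eqref{States} and \eqref{Delay} complete the proof of (i).

For (ii), fix a small $v>0$ and use geometric grids which are shifted from stage to stage. Let $\calT_j$ consist of those numbers $t=\pm\exp(v(i+j/K))$, $i\in\Z$, for which $t/\theta\in[e^{-v},e^v]$ for some $\theta\in\Theta$. Comparing sums with integrals in the variable $\log|t|$, we get, uniformly in $j$ and $K$,
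\[
 \sum_{t\in\calT_j}\frac1{|t|}=\frac1v\int_\Theta\frac{d\theta}{\theta^2}+O(1),\qquad v\downarrow0 .
\]
Moreover, $x_j(\theta)\le e^{z}-1$, where $z\le v/2$ is the distance of $\log|\theta|$ from $v(\Z+j/K)$. As $K\to\infty$, these distances for $j=1,\dots,K$ become equidistributed on $[0,v/2]$, uniformly in $\theta$. So the right-hand side of \eqref{Delay} is at most
\[
 \frac2v\int_0^{v/2}\frac{dz}{1-(e^z-1)^2}+o(1)=1+\frac{v^2}{12}+O(v^3)+o(1).
\]
For small $\ve$ and $v=\sqrt{12\ve}\,(1-\ve^{1/4})$ this is at most $1+\ve+o(1)$, so the charts are $(1-\ve)$-efficient on $\Theta$. By \eqref{States},
\[
 \sigma(\Theta,\ve)\le\frac1{\sqrt{12\ve}\,(1-\ve^{1/4})}\int_\Theta\frac{d\theta}{\theta^2}+O(1),
\]
which completes the proof of (ii). \qed

\end{document}
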